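# General Entailment of Influence Diagrams: Exact Bounds on Conditional Adjacency

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entailment of d-separation statements is studied for two influence diagrams which share a set of visible nodes, the remaining nodes being hidden and possibly instantiated. Suppose that $k$ pairs of visible nodes can be separated in the first diagram but not in the second. Then entailment is decided by conditional adjacencies in which $i$ nodes are given and $j$ are withheld, with $i+j\le k+1$, however many nodes are hidden. When the second diagram has no hidden nodes, as in node removal, the number of given nodes falls to $(1+o(1))\,k/\log_2 k$. In both settings the types $(i,j)$ which must be examined are determined exactly for every $k$. Each is the type of the only violated condition in some example.

## INTRODUCTION

An influence diagram is a directed acyclic graph from which independencies are read by d-separation. A diagram $D$ entails a diagram $E$ when every separation displayed by $E$ is also displayed by $D$. This relation justifies transformations such as arc reversal and node removal [Howard and Matheson, 1981]. Three conditions for it, stated in terms of adjacency and adjacency given one node, were proposed in [Verma and Pearl, 1988]. That report treats diagrams over the same nodes. It leaves open the conditions for *general entailment*, in which the node sets differ.

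The three conditions are necessary but not sufficient [Kočka, Bouckaert and Studený, 2001]. The same authors observed that subgraphs of bounded size cannot decide entailment in general. For diagrams over the same nodes, they gave conditions on three nodes when $E$ has no extra arc, and on four nodes when it has one. A characterization by sequences of arc additions and reversals followed in [Chickering, 2002].

With hidden nodes, even equivalence depends on paths of unbounded length [Spirtes and Richardson, 1997; Zhao, Zheng and Liu, 2005]. It is nevertheless determined by inseparability statements about three nodes at a time [Hu and Evans, 2020]. Entailment can be tested with one separation for each separable pair of $E$ [Sadeghi and Lauritzen, 2014], but these separations may involve all the visible nodes.

This paper determines how far conditional adjacency must be extended to decide general entailment. The answer depends on the *surplus* $k$, the number of pairs which are separable in $D$ but not in $E$. Let

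$$P(n)=\sum_{s=1}^{n}\lfloor\log_2 s\rfloor ,\qquad
w(i,j)=\begin{cases}P(i+1)&\text{if } j=0,\\ P(i+1)+i+j&\text{if } j\ge 1.\end{cases}$$

Conditions with $i$ given and $j$ withheld nodes are needed exactly when $i+j\le k+1$. If $E$ has no hidden nodes, they are needed exactly when $w(i,j)\le k+1$. Theorems 1 and 2 show that these conditions suffice, and Theorem 3 shows that no type can be omitted.

## CONDITIONAL ADJACENCY

Let $O$ be a set of *visible* nodes common to $D$ and $E$. All other nodes are *hidden*. Each diagram has its own fixed set $S$, possibly empty, of hidden nodes which are *instantiated*. A set $Z\subseteq O-\{a,b\}$ *separates* $a$ and $b$ if $Z\cup S$ d-separates them. Write $D\Rightarrow E$ on $O$ if every such separation in $E$ holds in $D$. Pairs suffice here, since two sets are d-separated exactly when all their pairs are. A node dropped from $O$ becomes hidden but is not instantiated.

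For distinct visible $a,b$ and disjoint $T,U\subseteq O-\{a,b\}$, the *conditional adjacency*

$$\langle a,b\mid +T,-U\rangle$$

states that no visible set which contains $T$ and avoids $U$ separates $a$ and $b$. The nodes of $T$ are *given*, those of $U$ are *withheld*, and the *type* is $(|T|,|U|)$. Empty sets are omitted from the notation. Type $(0,0)$ is called *adjacency*, and type $(1,0)$ is the conditional adjacency of Verma and Pearl. The general form is the composite dependence statement of [Kočka, Bouckaert and Studený, 2001]. A conditional adjacency remains true when $T$ or $U$ is enlarged.

A *witness* is a conditional adjacency which holds in $D$ and fails in $E$. When $T\cup U=O-\{a,b\}$, the statement says only that $T$ does not separate $a$ and $b$. Hence $D\Rightarrow E$ if and only if there is no witness.

Let $\mathrm{An}(W)$ be the set of visible nodes with a directed path, possibly of length zero, to $W\cup S$. The graph $M_D$ on $O$ links the adjacent pairs of $D$. A link between $a$ and $b$ has a *tail* at $a$ if $a\in\mathrm{An}(b)$, and an *arrowhead* at $a$ otherwise. This is the ancestral graph of [Richardson and Spirtes, 2002], and it equals $D$ when no node is hidden. A node which carries an arrowhead is not in $\mathrm{An}(\emptyset)$.

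An interior node of a path is a *collider* if its two links meet head to head, and a *non-collider* otherwise. A *collider path* is a path without non-colliders. A single link is one.

A node $y\in W$ is *terminal in* $W$ if $y\notin\mathrm{An}(W-y)$. Two facts will be used repeatedly.

- **(T1)** $W\subseteq\mathrm{An}(W_0)$, where $W_0$ is the set of nodes terminal in $W$.
- **(T2)** If $y$ is terminal in $W$, every link between $y$ and a node of $\mathrm{An}(W)$ has an arrowhead at $y$.

For (T1), take a node of $W$ outside $\mathrm{An}(\emptyset)$. Its last descendant in $W$, in a topological order, is terminal. For (T2), a tail at $y$ would give a directed path of positive length from $y$ to $W\cup S$, and by acyclicity that path cannot end at $y$.

A path between $a$ and $b$ *supports* $\langle a,b\mid+T,-U\rangle$ if it lies within $\mathrm{An}(T\cup\{a,b\})$ and all its non-colliders are in $U$. The following lemma restates the inducing path criterion.

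**Lemma 1:** A conditional adjacency holds in $D$ if and only if some path of $M_D$ supports it.

**Proof:** Two results of [Richardson and Spirtes, 2002] are used. By their Theorem 4.18, the m-separations of $M_D$ are the separations of $D$ on $O$. By their Theorem 4.2, the statement therefore holds exactly when $M_D$ has a path between $a$ and $b$ whose non-colliders lie in $U$ and whose colliders have directed paths in $M_D$ to $T\cup\{a,b\}$.

A non-collider of such a path carries a tail, so it is not terminal among the nodes of the path. By (T1) the whole path lies in $\mathrm{An}(T\cup\{a,b\})$.

Conversely, a collider of a supporting path is outside $\mathrm{An}(\emptyset)$. It thus has a directed path in $D$ to $T\cup\{a,b\}$ which meets neither $S$ nor an ancestor of $S$. The visible nodes of that path form a directed path of $M_D$. □

Walks may be used in place of paths in Lemma 1, since cutting out the loop between two collider occurrences of a node leaves that node a collider.

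## GENERAL ENTAILMENT

A pair of visible nodes is *spare* if it is adjacent in $E$ but not in $D$, so the surplus is the number of spare pairs. A witness is *saturated* if all visible nodes other than its two ends are given. By Lemma 1, this means that its ends are joined by a collider path in $M_D$ and by none in $M_E$.

The plan is to hide terminal nodes of $E$ until a saturated witness appears. Induction on terminal nodes is also used in [Kočka, Bouckaert and Studený, 2001; Chickering, 2002]. Here, as the nodes are restored, each one which must be withheld is charged to a new spare pair.

**Lemma 2:** Suppose that $D\not\Rightarrow E$ on $O$ and that there is no saturated witness. Then $D\not\Rightarrow E$ on $O-t$ for some $t$ which is terminal in $O$ with respect to $E$.

**Proof:** Let $Z$ separate $a$ and $b$ in $E$ but not in $D$. Any terminal node outside $Z\cup\{a,b\}$ will serve. Suppose there is none. Then $\mathrm{An}_E(Z\cup\{a,b\})=O$ by (T1).

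By Lemma 1, $M_D$ has a path from $a$ to $b$ whose non-colliders avoid $Z$. Cut it at its non-colliders into collider paths. Since there is no saturated witness, the ends of each piece are joined by a collider path of $M_E$. Together these form a walk from $a$ to $b$ in $M_E$ whose non-colliders avoid $Z$. By Lemma 1, $Z$ does not separate $a$ and $b$ in $E$, a contradiction. □

**Lemma 3:** Let $t$ be terminal in $O$ with respect to $E$, and let $\langle a,b\mid+T,-U\rangle$ be a witness on $O'=O-t$. Then $\langle a,b\mid+T,-(U\cup\{t\})\rangle$ is a witness on $O$, and every pair which is spare on $O'$ is spare on $O$. Moreover, at least one of the following holds:

1. $\langle a,b\mid+T,-U\rangle$ is a witness on $O$.
2. There is a witness of type $(0,1)$ on $O$.
3. Some pair of nodes of $O'$ is spare on $O$ but not on $O'$.

**Proof:** A statement on $O'$ makes the same assertion as the statement on $O$ with $t$ also withheld. This gives the first claim.

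If $p,q$ are adjacent in $E$ on $O'$, then some path of $M_E$ on $O$ supports $\langle p,q\mid-t\rangle$. This path lies in $\mathrm{An}_E(\{p,q\})$, which excludes $t$. Hence $p,q$ are adjacent in $E$ on $O$. A pair separable in $D$ on $O'$ remains separable on $O$. This gives the second claim.

Suppose now that every pair adjacent in $D$ on $O'$ is also adjacent in $D$ on $O$. Then a path supporting the given witness on $O'$ is a path of $M_D$ on $O$, with the same arrowheads. The statement thus holds in $D$ on $O$. It still fails in $E$, so case 1 holds.

Otherwise, some $p,q$ are adjacent in $D$ on $O'$ but not on $O$. If they are not adjacent in $E$ on $O'$, then $\langle p,q\mid-t\rangle$ gives case 2. If they are, they give case 3. □

It remains to reduce the given nodes of a saturated witness. A *shortcut* of a collider path is a link between two non-consecutive nodes of the path, with an arrowhead at whichever of the two are interior nodes. A shortcut yields a shorter collider path with the same ends. The next proof combines shortest collider paths, as in [Zhao, Zheng and Liu, 2005], with terminal nodes, which correspond to the barren sets of [Hu and Evans, 2020].

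**Lemma 4:** If the surplus is $k$ and there is a saturated witness, then there is a witness $\langle u,v\mid+T\rangle$ with $|T|\le k+1$.

**Proof:** Call a collider path of $M_D$, with ends $p,q$ and interior $C$, *faulty* if $\langle p,q\mid+C\rangle$ fails in $E$. The saturated witness supplies one. Let $u,c_1,\dots,c_m,v$ be a shortest faulty path, with interior $C$ and node set $W$. If $m=0$, take $T=\emptyset$. Assume $m\ge1$.

The path has no shortcut, since the shortened path would also be faulty. Its proper subpaths are not faulty. So the ends of each proper subpath $Q$ are joined by a collider path of $M_E$ within $\mathrm{An}_E(Q)$.

First, either $C\subseteq\mathrm{An}_E(u)$ or $C\subseteq\mathrm{An}_E(v)$. Suppose not. By (T1) there are nodes $b\notin\mathrm{An}_E(u)$ and $b'\notin\mathrm{An}_E(v)$, both terminal in $C$ with respect to $E$. Then $b$ is terminal in $C\cup\{u\}$, and $b'$ is terminal in $C\cup\{v\}$. In $M_E$ take collider paths

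- from $u$ to $b$ within $\mathrm{An}_E(C\cup\{u\})$,
- from $b$ to $b'$ within $\mathrm{An}_E(C)$, omitted if $b=b'$,
- from $b'$ to $v$ within $\mathrm{An}_E(C\cup\{v\})$.

By (T2) these paths meet head to head at $b$ and $b'$. Their concatenation supports $\langle u,v\mid+C\rangle$ in $E$, a contradiction.

By symmetry, assume $C\subseteq\mathrm{An}_E(v)$. Each $c_s$ is then joined to $v$ by a collider path of $M_E$ within $\mathrm{An}_E(v)$. By Lemma 1, $c_s$ and $v$ are adjacent in $E$.

Let $T$ be the set of interior nodes which are terminal in $W$ with respect to $D$. By (T1), the path supports $\langle u,v\mid+T\rangle$ in $D$. This statement fails in $E$ because $T\subseteq C$. For $c\in T-c_m$, a link of $M_D$ between $c$ and $v$ would be a shortcut by (T2). So $\{c,v\}$ is spare, and $|T|-1\le k$. □

**Theorem 1:** Let $D$ and $E$ have surplus $k$ on $O$. Then $D\Rightarrow E$ on $O$ if and only if every conditional adjacency of $D$ of type $(i,j)$ with $i+j\le k+1$ holds in $E$.

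**Proof:** Necessity is immediate. For sufficiency, assume $D\not\Rightarrow E$. A witness with $i+j\le k+1$ is found by induction on $|O|$, there being nothing to prove when $|O|\le1$.

If there is a saturated witness, apply Lemma 4. Otherwise take $t$ from Lemma 2, and let $k'$ be the surplus on $O-t$. By induction there is a witness on $O-t$ with $i+j\le k'+1$. Lemma 3 gives $k'\le k$, and in its cases 1 and 2 it supplies the required witness. In case 3, $k\ge k'+1$, so withholding $t$ gives a witness with at most $k'+2\le k+1$ given and withheld nodes. □

## NODE REMOVAL

Suppose now that every node of $E$ is visible. This is the situation when nodes of $D$ are removed or instantiated, and the result is to be represented by an ordinary diagram. Given nodes then force many more spare pairs, and these pairs are counted by a binary tree.

The number $P(n)$ is the least possible sum of the depths in a binary tree with $n$ nodes [Knuth, 1997, §2.3.4.5]. Joining two optimal trees under a new root shows that

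$$P(a)+P(b)+a+b\ \ge\ P(a+b+1).\tag{1}$$

In a sequence whose entries have distinct ranks, say that $z$ *dominates* $y\ne z$ if $z$ has the highest rank in the segment between them, both ends included. Put $g(0)=0$ and $g(n)=P(n)-(n-1)$ for $n\ge1$. The function $g$ is nondecreasing.

**Lemma 5:** If $n$ entries of such a sequence are marked, there are at least $g(n)$ pairs $(y,z)$ in which $y$ is marked, $z$ dominates $y$, and the two are not consecutive.

**Proof:** Use induction on the length, the empty sequence being trivial. The highest entry splits the rest into two segments with $a$ and $b$ marks. It dominates all their entries and is consecutive with at most one on each side. The number of pairs is thus at least

$$g(a)+\max(a-1,0)+g(b)+\max(b-1,0)=P(a)+P(b).$$

By (1) this is at least $g(a+b+1)$, and $a+b+1\ge n$. □

**Lemma 6:** If $E$ has no hidden nodes, the surplus is $k$, and there is a saturated witness, then there is a witness $\langle u,v\mid+T\rangle$ with $P(|T|+1)\le k+1$.

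**Proof:** Fix a topological order $<$ of $E$. The *key* $\kappa(y)$ of a visible node is the first node $z$ in this order with $y\in\mathrm{An}_D(z)$. Thus $\kappa(y)\le y$. Call a collider path of $M_D$ with ends $p<q$ *early* if all its interior nodes have keys at most $q$.

Some early path has ends which are not adjacent in $E$. To see this, take the collider path of the saturated witness, with ends $a,b$, and let $z$ be its last node under $<$. If $z$ is an end, the path itself will do. Otherwise the subpaths from $a$ to $z$ and from $z$ to $b$ are early. They cannot both have adjacent ends in $E$, since $E$ does not contain $a\to z\leftarrow b$.

Let $u=c_0,c_1,\dots,c_m,v$, with $u<v$, be a shortest early path whose ends are not adjacent in $E$. It has no shortcut, and every early proper subpath has ends adjacent in $E$. Let $X$ be the set of interior nodes which are terminal among the nodes of the path with respect to $D$. Put $r=|X|$ and $T=\kappa(X)$.

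No node of $X$ lies in $\mathrm{An}_D(\{u,v\})$, so $T$ consists of predecessors of $v$ other than $u$. By (T1), the path supports $\langle u,v\mid+T\rangle$ in $D$. This statement fails in $E$, where the predecessors of $v$ other than $u$ separate $u$ from $v$. Since $|T|\le r$, it remains to find $P(r+1)-1$ spare pairs. Assume $r\ge1$, as otherwise there is nothing to find.

*(Pairs containing $v$.)* For $x\in X-c_m$, the subpath from $x$ to $v$ is early, so $x$ and $v$ are adjacent in $E$. A link between them in $M_D$ would be a shortcut by (T2). This gives at least $r-1$ spare pairs.

*(Pairs not containing $v$.)* Rank $c_0,\dots,c_m$ by increasing key, breaking ties by a topological order of $D$. If an interior node $z$ lies in $\mathrm{An}_D(y)$ for another ranked node $y$, then $z$ is ranked below $y$. Indeed, $\kappa(z)\le\kappa(y)$, and $z$ has a directed path to $y$ because a collider is outside $\mathrm{An}_D(\emptyset)$.

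Mark the $r+1$ nodes of $X\cup\{u\}$, and let $(y,z)$ be a pair counted in Lemma 5. The nodes between them have keys at most $\kappa(z)\le z$. Their subpath is therefore early, and $y,z$ are adjacent in $E$.

Suppose they were also linked in $M_D$. If $z$ is interior, the link has an arrowhead at $z$, since $z$ outranks $y$. If $y$ is interior, it has an arrowhead at $y$ by (T2). The link would thus be a shortcut. Hence the pair is spare.

Altogether, $k\ge(r-1)+g(r+1)=P(r+1)-1$. □

The term $i$ in $w(i,j)$ arises because the first withheld node forces a further spare pair for every given node.

**Theorem 2:** Let $E$ have no hidden nodes, and let $D$ and $E$ have surplus $k$ on $O$. Then $D\Rightarrow E$ on $O$ if and only if every conditional adjacency of $D$ of type $(i,j)$ with $w(i,j)\le k+1$ holds in $E$.

**Proof:** Again assume $D\not\Rightarrow E$ and use induction on $|O|$. If there is a saturated witness, apply Lemma 6. Suppose there is none, and take $t$ from Lemma 2. Since $t$ is a sink of $E$, deleting it from $E$ has the same effect on separations as hiding it.

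Let $k'$ be the surplus on $O'=O-t$. By induction there is a witness $\langle a,b\mid+T,-U\rangle$ on $O'$ with $w(|T|,|U|)\le k'+1$. As $w$ is nondecreasing in $i$, we may assume that no proper subset of $T$ gives a witness with the same $a$, $b$ and $U$.

Apply Lemma 3. Cases 1 and 2 finish the proof, since $k'\le k$ and $w(0,1)=1$. Assume that neither holds. Then at least $k'+1$ pairs within $O'$ are spare on $O$, and withholding $t$ gives a witness on $O$. If $U\neq\emptyset$, this raises $w$ by one and the proof is complete. If $U=\emptyset$, it raises $w$ by $|T|+1$. It then suffices to find $|T|$ spare pairs containing $t$.

Take a shortest path of $M_D$ on $O$ which supports $\langle a,b\mid+T,-t\rangle$. Since case 1 fails, $\langle a,b\mid+T\rangle$ fails in $D$ on $O$. So $t$ is a non-collider of this path, and it is the only one. Let $X$ be the set of interior nodes which are terminal among the nodes of the path with respect to $D$. Then $t\notin X$.

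Each $x\in X$ lies in $\mathrm{An}_D(\tau)$ for some $\tau\in T$. Choose one such $\tau$ for each $x$, forming a set $T'\subseteq T$. By (T1), the path supports $\langle a,b\mid+T',-t\rangle$. Hence $\langle a,b\mid+T'\rangle$ is a witness on $O'$. Minimality gives $T'=T$, and so $|X|\ge|T|$.

Let $y\in X\cup\{a,b\}$. The subpath from $y$ to $t$ is a collider path. Since there is no saturated witness, $E$ also has a collider path from $y$ to $t$. As $t$ is a sink and $E$ has no hidden nodes, that path is a single arc.

If $y$ and $t$ are not consecutive on the chosen path, they are not linked in $M_D$. Such a link would have an arrowhead at $y$ whenever $y\in X$, by (T2), and so would give a shorter supporting path. At most two of the $|X|+2$ nodes $y$ are consecutive with $t$. Therefore at least $|X|\ge|T|$ spare pairs contain $t$. □

## LOWER BOUNDS

Every type allowed by the two theorems is needed. In the following examples, $E$ inherits all the conditional adjacencies of $D$ with a single exception.

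**Theorem 3:** Let $i,j\ge0$ with $i+j\ge1$. There are diagrams $D$, $E_1$ and $E_2$, with $i+j+2$ visible nodes and no instantiated nodes, such that:

1. $D$ and $E_1$ have surplus $i+j-1$.
2. $E_2$ has no hidden nodes, and $D$ and $E_2$ have surplus $w(i,j)-1$.
3. Each of the two pairs has exactly one witness, up to the order of its ends, and its type is $(i,j)$.

**Proof:** The visible nodes, in order, are $u=c_0,c_1,\dots,c_i,x_1,\dots,x_j,v$. Put $C=\{c_1,\dots,c_i\}$, $X=\{x_1,\dots,x_j\}$ and $x_{j+1}=v$. The symbol $p\leftrightarrow q$ stands for a hidden root whose only children are $p$ and $q$. For $j\ge1$, let $D$ be

$$c_0\leftrightarrow c_1\leftrightarrow\cdots\leftrightarrow c_i\leftarrow x_1\to x_2\to\cdots\to x_j\to v .$$

For $j=0$, let the path end with $c_i\leftrightarrow v$. In both cases $M_D$ is this path, with $i+j+1$ links.

Let $\sigma(p,q)$ be the conditional adjacency which gives the nodes of $C$ strictly between $p$ and $q$, and withholds the nodes of $X$ strictly between them. By Lemma 1, the conditional adjacencies of $D$ are the statements $\sigma(p,q)$ and their enlargements. The statement $\sigma(u,v)$ has type $(i,j)$ and has no proper enlargement. For part 3 it is thus enough to show that, in $E_1$ and in $E_2$, $\sigma(u,v)$ fails and every other $\sigma(p,q)$ holds.

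Both $E_1$ and $E_2$ contain the arcs

$$c_s\to v\quad(1\le s\le i),\qquad x_1\to x_s\leftarrow x_{s+1}\quad(2\le s\le j).$$

*(The diagram $E_1$.)* Add $c_0\leftrightarrow c_1\leftrightarrow\cdots\leftrightarrow c_i$ and, if $j\ge1$, add $c_i\leftrightarrow x_1\leftrightarrow v$. The set $C$ separates $u$ from $v$. Indeed, no node of $X$ is an ancestor of $C\cup\{u,v\}$, and a path from $u$ which avoids $X$ must enter $v$ from a node of $C$. So $\sigma(u,v)$ fails.

Only the pairs drawn as linked are adjacent. Non-consecutive nodes among $c_0,\dots,c_i,x_1$ are separated by the empty set. Each $x_s$ with $2\le s\le j$ is separated from its other non-descendants by its two parents. The only remaining unlinked pair is $\{u,v\}$.

If $j=0$, the spare pairs are $\{c_s,v\}$ for $1\le s<i$. If $j\ge1$, they are $\{c_s,v\}$ for $1\le s\le i$ and $\{x_1,x_s\}$ for $3\le s\le j+1$. In both cases there are $i+j-1$ of them.

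For $p,q$ among $c_0,\dots,c_i,x_1$, the path of $\leftrightarrow$ links between them supports $\sigma(p,q)$. For $2\le r\le j$, the path $c_s\leftrightarrow\cdots\leftrightarrow c_i\leftrightarrow x_1\to x_r$ supports $\sigma(c_s,x_r)$.

*(The diagram $E_2$.)* Take a binary search tree on $c_0,\dots,c_i$, in this order, with total depth $P(i+1)$. Add an arc from each node to every other node on its way to the root. If $j\ge1$, also add arcs from $c_0,\dots,c_i$ and $v$ to $x_1$. The result is acyclic. The parents of $v$ form the set $C$, and $u$ is not a descendant of $v$, so $\sigma(u,v)$ fails.

Of two consecutive nodes in a search tree, one lies above the other. It follows that all $i+j+1$ links of $M_D$ are present in $E_2$. The number of arcs is $P(i+1)+i$ if $j=0$, and $P(i+1)+i+(i+2)+2(j-1)$ otherwise. Subtracting $i+j+1$ gives $w(i,j)-1$ in both cases.

For two nodes $c_s,c_{s'}$, let $z$ be the root of the smallest subtree containing both. Either $z$ is one of them and they are adjacent, or $z$ lies strictly between them and $c_s\to z\leftarrow c_{s'}$ supports $\sigma(c_s,c_{s'})$. If $j\ge1$, each $c_s$ is adjacent to $x_1$, and $c_s\to x_1\to x_r$ supports $\sigma(c_s,x_r)$ for $2\le r\le j$.

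*(The remaining pairs.)* In both diagrams $v$ is adjacent to all of $C$, and if $j\ge1$ then $x_1$ is adjacent to $x_2,\dots,x_{j+1}$. For $2\le r<s\le j+1$, the directed path $x_s\to x_{s-1}\to\cdots\to x_r$ supports $\sigma(x_r,x_s)$. This covers every pair except $\{u,v\}$. □

**Corollary:** Fix $k\ge0$. Conditional adjacencies whose types lie in a set $F$ decide entailment for all pairs of surplus at most $k$ if and only if $F$ contains every $(i,j)$ with $i+j\le k+1$. They decide it for all such pairs in which $E$ has no hidden nodes if and only if $F$ contains every $(i,j)$ with $w(i,j)\le k+1$.

**Proof:** Combine Theorems 1, 2 and 3. For type $(0,0)$, let $D$ be a single arc and let $E$ consist of its two ends with no arc. □

## APPLICATIONS

Table 1 shows when each small type first becomes necessary in checking a node removal. With one spare pair, the required types are $(0,0)$, $(1,0)$, $(2,0)$, $(0,1)$ and $(0,2)$. A condition which both gives and withholds a node is first needed with two spare pairs. If $E$ may have hidden nodes, it is already needed with one.

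| | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|---|
| $i=0$ | 0 | 0 | 1 | 2 |
| $i=1$ | 0 | 2 | 3 | 4 |
| $i=2$ | 1 | 4 | 5 | 6 |
| $i=3$ | 3 | 7 | 8 | 9 |
| $i=4$ | 5 | 10 | 11 | 12 |

Table 1: least surplus at which type $(i,j)$ is needed when $E$ has no hidden nodes

Since $P(n)=n\log_2n-O(n)$, the largest number of given nodes needed for node removal is $(1+o(1))\,k/\log_2k$. Hidden nodes in $E$ raise it to $k+1$. At the other extreme, applying Theorem 1 in both directions with $k=0$ recovers the known fact that statements about three nodes determine equivalence [Hu and Evans, 2020].

The lower bound also applies to Boolean combinations of conditional adjacencies, such as the third condition of Verma and Pearl. Consider a condition $\forall y_1\cdots\forall y_n\,\varphi$ which is necessary for entailment, where $\varphi$ is built from equalities and from conditional adjacencies of $D$ and $E$ among the $y$'s. If $n\le k+2$, then the pair $D,E_1$ of Theorem 3 with $i+j=k+1$ satisfies it, although entailment fails.

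To see this, choose for a given tuple a visible node which the tuple omits, and delete the arcs at that node from $D$. No conditional adjacency among the tuple changes. No new conditional adjacency appears, and $u$ becomes disconnected from $v$, so the new diagram entails $E_1$. Hence $\varphi$ holds for the tuple.

The bounds do not extend to chain graphs under the Markov property of [Frydenberg, 1990]. Compare $u\to x_1\to\cdots\to x_j\to v$ with the complex $u\to x_1-\cdots-x_j\leftarrow v$; a similar comparison appears in [Evans, 2020]. The surplus is zero. In the complex, any query which mentions some $x_s$ has a moral graph containing the whole path. The only witness is therefore $\langle u,v\mid-\{x_1,\dots,x_j\}\rangle$, and $j$ is unbounded.

The results concern separation statements only, and not the further constraints which hidden variables can place on a distribution. Also, the examples with $i\ge1$ use hidden nodes in $D$. Theorems 1 and 2 remain valid when $D$ has none, but the exact set of types needed in that case is not determined here.
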